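# Simulated Annealing via a Rising Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Holley and Stroock on simulated annealing in a finite state space. If the inverse temperature changes at most logarithmically fast and the Sobolev constant grows at most linearly in time, then, after a fixed delay, the density of the process with respect to the current Gibbs measure is bounded, whatever the initial distribution. The proof shows that the part of the density above a steadily rising level dies out in a fixed time. It needs one differential inequality and no duality or iteration. Our bound is no larger than the original one and holds from an earlier time.

## 0. Introduction

Simulated annealing searches for the minima of a function $U$ by running a Metropolis process while lowering its temperature. The Gibbs measures concentrate on the minima as the temperature falls, but the process also slows down, and it may fail to keep up with them. Hajek [6] determined the freezing schedules for which the search succeeds. Holley and Stroock [7] proved a quantitative statement: under a Sobolev inequality, the law of the process is eventually dominated by a fixed multiple of the current Gibbs measure. This is their Theorem (1.10), and our purpose is to prove it more simply.

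Their proof follows Nash [9]. It makes an $L^1\to L^2$ estimate for the forward equation and a second one for the backward equation, each with its own differential inequality, and joins the two by duality. Saloff-Coste and Zúñiga [10] also assemble their sup-norm bounds for inhomogeneous chains from two such halves. The other standard routes to a sup-norm bound are De Giorgi's iteration over a sequence of levels (see [3]) and the method of Davies and Simon [4], which moves the exponent of an $L^q$ norm under a family of logarithmic Sobolev inequalities. The proof below uses only the forward equation, and differentiates a single quadratic quantity once.

We work in the setting of [7]. Let $\mathbf E$ be a finite set with at least two points, let $U:\mathbf E\to\mathbb R$, and put $M=\max U-\min U$. Let $\mu_0$ be a strictly positive probability measure, and let $q_0$ be an irreducible transition probability for which $\alpha(x,y)=\mu_0(x)q_0(x,y)$ is symmetric. For $\beta\ge0$ put

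$$\mu_\beta=\frac{e^{-\beta U}}{Z_\beta}\mu_0,\qquad \mathbf L_\beta\phi(x)=\sum_y e^{-\beta(U(y)-U(x))^+}q_0(x,y)\,(\phi(y)-\phi(x)),$$

where $Z_\beta$ normalizes $\mu_\beta$. Write $\langle\phi\rangle_\beta=\int\phi\,d\mu_\beta$. The Dirichlet form $E_\beta(\phi,\psi)=-\langle\psi\,\mathbf L_\beta\phi\rangle_\beta$ is

$$E_\beta(\phi,\psi)=\frac1{2Z_\beta}\sum_{x,y}e^{-\beta(U(x)\vee U(y))}\alpha(x,y)(\phi(x)-\phi(y))(\psi(x)-\psi(y)).\tag{0.1}$$

Given a $C^1$ schedule $\beta:[0,\infty)\to[0,\infty)$, the annealing process $X(t)$ has generator $\mathbf L_{\beta(t)}$ at time $t$. Let $\nu_t$ be its law and let $f_t=d\nu_t/d\mu_{\beta(t)}$. The forward equation says that, for every $\phi$,

$$\sum_x\phi(x)\,\frac{d}{dt}\nu_t(x)=-E_{\beta(t)}(\phi,f_t).\tag{0.2}$$

The idea is easiest to see at a fixed temperature. Take $g=(f_t-ct)^+$, the part of the density above a level which rises at speed $c$. Then

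$$\frac d{dt}\|g\|_2^2\le-2E_\beta(g,g)-2c\|g\|_1 .$$

Under a Sobolev inequality, the right side forces superlinear decay while $\|g\|_2^2$ is large. Because of the term $c\|g\|_1$, it forces sublinear decay once $\|g\|_2^2$ is small. So $g$ vanishes by a time which does not depend on $f_0$, and the level reached at that time bounds the density.

The ingredients are borrowed. Truncation at a level comes from De Giorgi and Stampacchia, and the interpolation step is the usual passage from a Sobolev to a Nash inequality, used also in [7]. Deducing extinction from a sublinear energy inequality is standard for equations with strong absorption [1, 2]. To handle the changing temperature we rescale the Gibbs measures so that they increase with time, a monotonicity exploited by Dembo, Huang and Zheng [5] and by Moumeni [8]. What we contribute is the combination, in which the rising level supplies the absorption. We do not know of an earlier proof along these lines.

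Sect. 1 proves the bound and compares its constant with that of [7]. Sect. 2 checks the hypotheses for logarithmic schedules slower than the critical one, and so recovers Theorems (2.1) and (2.11) of [7] as well. No result of the cited works is used in the proofs. We do not treat the separate results on logarithmic Sobolev inequalities in Sect. 3 of [7].

## 1. The General Bound

We begin with the differential inequality.

**(1.1) Lemma.** *Let $\varepsilon>0$, and let $z,w$ be non-negative functions on $[0,1/\varepsilon]$, with $z$ of class $C^1$. If*

$$\dot z\le-2(1+\varepsilon)w\qquad\text{and}\qquad z^{1+\varepsilon}\le\min\{w,\,w^{1+2\varepsilon}\},$$

*then $z(1/\varepsilon)=0$.*

*Proof.* Otherwise $z$, being non-increasing, is positive throughout. We have $-\dot z\ge2(1+\varepsilon)\max\{z^{1+\varepsilon},z^{(1+\varepsilon)/(1+2\varepsilon)}\}$. Separating variables gives

$$\frac{2(1+\varepsilon)}{\varepsilon}<\int_0^1r^{-\frac{1+\varepsilon}{1+2\varepsilon}}\,dr+\int_1^\infty r^{-1-\varepsilon}\,dr=\frac{1+2\varepsilon}{\varepsilon}+\frac1\varepsilon,$$

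which is false. Q.E.D.

For the rest of this section we make the two assumptions of [7].

**(1.2) Assumption.** For some $B<\infty$ and all $t\ge0$, $\;|\beta'(t)|\le B/(1+t)$.

**(1.3) Assumption.** For some $A<\infty$ and $p\in(2,\infty)$, all $t\ge0$ and all $\phi$,

$$\|\phi-\langle\phi\rangle_{\beta(t)}\|^2_{L^p(\mu_{\beta(t)})}\le A(1+t)E_{\beta(t)}(\phi,\phi).$$

In [7] the first assumption is written without the absolute value, since a freezing schedule is understood to be non-decreasing. We set $\varepsilon=1-2/p\in(0,1)$.

**(1.4) Theorem.** *Assume (1.2) and (1.3). Let $\lambda>0$ be any number such that*

$$1+(1+\varepsilon)A\lambda\le\lambda^{1+\varepsilon},\tag{1.5}$$

*for example $\lambda=(1+2A)^{1/\varepsilon}$. Then, for every initial distribution and every $T\ge e^{1/\varepsilon}-1$,*

$$\|f_T\|_\infty\le(1+1/\varepsilon)\,\lambda\,e^{BM/\varepsilon}.$$

*Proof.* Put $b=BM$ and $c=(1+\varepsilon)\lambda$. For $s\in[0,1/\varepsilon]$ define $t\in[0,T]$ by $1+t=(1+T)e^{s-1/\varepsilon}$. A dot will denote $d/ds=(1+t)\,d/dt$, and $\beta,\nu$ will stand for $\beta(t),\nu_t$. Set

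$$\pi=e^{bs}\mu_\beta,\qquad h=\frac{d\nu}{d\pi}=e^{-bs}f_t,\qquad g=(h-cs)^+,$$

$$u=\int g^2\,d\pi,\qquad v=\int g\,d\pi,\qquad D=e^{bs}(1+t)E_\beta(g,g),\qquad w=\frac Dc+v.$$

Since $0\le g\le h$ and $\nu$ is a probability measure, $v\le\min\{1,w\}$. By (1.2), the measure $\pi$ is non-decreasing in $s$:

$$\dot\pi/\pi=b-(1+t)\beta'(t)\,(U-\langle U\rangle_\beta)\ge0 .$$

We first differentiate $u$, which is $C^1$ because $r\mapsto(r^+)^2$ is. Using $\dot h\pi=\dot\nu-h\dot\pi$, we get

$$\dot u=2\sum_x g\,\dot\nu-2cv-\sum_xg\,(2h-g)\,\dot\pi .$$

The last sum is non-negative. By (0.2), the first sum equals $-e^{bs}(1+t)E_\beta(g,h)$. Since $g$ is a non-decreasing 1-Lipschitz function of $h$, (0.1) gives $E_\beta(g,h)\ge E_\beta(g,g)$. Therefore

$$\dot u\le-2D-2cv=-2cw.\tag{1.6}$$

Next we bound $u$ in terms of $w$. The triangle inequality and (1.3), together with $e^{bs/p}\le e^{bs/2}\le e^{bs}$, give

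$$\|g\|_{L^p(\pi)}\le e^{bs/p}\Big(\|g-\langle g\rangle_\beta\|_{L^p(\mu_\beta)}+\langle g\rangle_\beta\Big)\le\sqrt{AD}+v\le\sqrt{AD}+\sqrt v .$$

By the Cauchy–Schwarz inequality and (1.5), the square of the right side is at most $(Ac+1)w\le\lambda^{1+\varepsilon}w$. Hölder's inequality now yields

$$u^{1+\varepsilon}\le\|g\|_{L^p(\pi)}^2\,v^{2\varepsilon}\le\lambda^{1+\varepsilon}\min\{w,\,w^{1+2\varepsilon}\}.\tag{1.7}$$

By (1.6) and (1.7), Lemma (1.1) applies to $z=u/\lambda$. So $g=0$ at $s=1/\varepsilon$, which says that $e^{-b/\varepsilon}f_T\le c/\varepsilon$. Q.E.D.

This proves that the density is bounded by a constant depending only on $A$, $BM$ and $p$. What follows is arithmetic, included to show that the explicit constant of [7] is recovered too. With $b=BM$, that constant is

$$K_\varepsilon=\big(1+K_1^{1/(2\varepsilon)}\big)\big(K_2^{1/\varepsilon}+e^{2b/\varepsilon}\big)^{1/2},\qquad K_1=\frac{4(1+4Ab)}{1-e^{-1/(2A)-2b}},\qquad K_2=\frac{2Ab\,e^{2b}}{1-e^{-b}},$$

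where $K_2$ is read as $2A$ if $b=0$. The bound $\|f_T\|_\infty\le K_\varepsilon$ is proved there for $T\ge e^{2/\varepsilon}$.

**(1.8) Corollary.** *Assume (1.2) and (1.3). Then, for every initial distribution and every $T\ge e^{1/\varepsilon}-1$,*

$$\|f_T\|_\infty\le(1+1/\varepsilon)\big(1+(2A)^{1/\varepsilon}\big)e^{BM/\varepsilon}\le K_\varepsilon .$$

*Proof.* The total jump rate from any point is at most 1, so

$$E_\beta(\phi,\phi)\le2\|\phi-\langle\phi\rangle_\beta\|_{L^2(\mu_\beta)}^2.\tag{1.9}$$

Hence (1.3) at $t=0$ forces $2A\ge1$. Put $n=1/\varepsilon>1$, $a=(2A)^n\ge1$ and $\lambda=1+a$. By concavity of $r^\varepsilon$,

$$\frac{\lambda^{1+\varepsilon}-1}{1+\varepsilon}=\int_1^\lambda r^\varepsilon dr\ge\frac a2(1+\lambda^\varepsilon)\ge\frac{a^\varepsilon}2(1+a)=A\lambda .$$

So (1.5) holds, and the first inequality follows.

From $1-e^{-r}\le r$ we get $K_1\ge8A$ and $K_2\ge2Ae^{2b}$. Thus $K_\varepsilon\ge(1+2^n\sqrt a)\sqrt{1+a}\;e^{bn}$. For $n\ge1$ we have $2^n\ge n+1$, and also $1+2^n\ge1+(e\log2)n\ge\sqrt2\,(n+1)$. Therefore

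$$(1+2^n\sqrt a)^2\ge(1+2^n)^2+4^n(a-1)\ge(n+1)^2(1+a),$$

which gives the second inequality. Q.E.D.

## 2. The Logarithmic Schedule

We now verify (1.3) for logarithmic schedules. Add a constant to $U$ so that $\min U=0$, and fix a point $o$ with $U(o)=0$. A path is a finite sequence of points with $\alpha>0$ on consecutive pairs. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $U$ on the path. As in [7], put

$$m=\max_{x,y}\{H(x,y)-U(x)-U(y)\}\ge0.$$

Let $N=|\mathbf E|$, let $\alpha_*$ be the smallest positive value of $\alpha$, and put $A_0=4N^2/\alpha_*$.

The next lemma is a variant of the path argument of [7]. Running every path to $o$ gives the Sobolev and Poincaré inequalities together.

**(2.1) Lemma.** *Let $p\in[2,\infty)$ and $\varepsilon=1-2/p$. For all $\beta\ge0$ and all $\phi$,*

$$\|\phi-\langle\phi\rangle_\beta\|_{L^p(\mu_\beta)}^2\le A_0\,e^{\beta(m+\varepsilon M)}E_\beta(\phi,\phi).$$

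*Proof.* We may assume that $\phi(o)=0$. Join $x$ to $o$ by a path without repeated points on which $U\le H(x,o)$. The Cauchy–Schwarz inequality along this path and (0.1) give

$$\phi(x)^2\le\frac N{\alpha_*}Z_\beta\,e^{\beta H(x,o)}E_\beta(\phi,\phi).$$

Since $Z_\beta\le1$, we have $Z_\beta\,\mu_\beta(x)^{2/p}\le e^{-\beta(1-\varepsilon)U(x)}$. Also $H(x,o)-(1-\varepsilon)U(x)\le m+\varepsilon M$. Hence

$$\|\phi\|_{L^p(\mu_\beta)}^2\le\sum_x\mu_\beta(x)^{2/p}\phi(x)^2\le\frac{N^2}{\alpha_*}e^{\beta(m+\varepsilon M)}E_\beta(\phi,\phi).$$

Finally, $\|\phi-\langle\phi\rangle_\beta\|_{L^p(\mu_\beta)}\le2\|\phi\|_{L^p(\mu_\beta)}$. Q.E.D.

**(2.2) Theorem.** *Let $\delta>0$ and $\beta(t)=\log(1+t)/(m+\delta)$. Choose $\varepsilon\in(0,1)$ with $\varepsilon M\le\delta$. Then (1.2) and (1.3) hold with $B=1/(m+\delta)$, $A=A_0$ and $p=2/(1-\varepsilon)$. Consequently, with $K=(1+1/\varepsilon)(1+(2A_0)^{1/\varepsilon})e^{BM/\varepsilon}$, for every initial distribution, every $t\ge e^{1/\varepsilon}-1$ and every $\eta>0$,*

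$$\|f_t\|_\infty\le K\qquad\text{and}\qquad\operatorname{Prob}\big(U(X(t))\ge\eta\big)\le\frac K{\mu_0(o)}\,(1+t)^{-\eta/(m+\delta)}.$$

*Proof.* Assumption (1.2) is immediate. Since $e^{\beta(t)(m+\varepsilon M)}\le1+t$, Lemma (2.1) gives (1.3). Now apply Corollary (1.8), and note that $\mu_\beta(U\ge\eta)\le e^{-\beta\eta}/Z_\beta\le e^{-\beta\eta}/\mu_0(o)$. Q.E.D.

For $\delta<M$, the choice $\varepsilon=\delta/M$ gives the exponent $p=2M/(M-\delta)$ of Theorem (2.11) in [7].

**(2.3) Remark.** Although it was not needed above, the two-sided spectral gap estimate of [7] takes only a few more lines. Let $\gamma(\beta)$ be the infimum of $E_\beta(\phi,\phi)/\operatorname{Var}_{\mu_\beta}(\phi)$ over non-constant $\phi$. Lemma (2.1) with $p=2$ gives $\gamma(\beta)\ge A_0^{-1}e^{-\beta m}$.

If $m=0$, the matching upper bound is (1.9). If $m>0$, we use the test function of [7]. Let $x,y$ attain the maximum defining $m$, and put $G=\{\xi:H(x,\xi)<H(x,y)\}$, so that $x\in G$ and $y\notin G$. If $\xi\in G$, $\xi'\notin G$ and $\alpha(\xi,\xi')>0$, then $H(x,y)\le H(x,\xi')\le H(x,\xi)\vee U(\xi')$, whence $U(\xi')\ge H(x,y)$. Thus $E_\beta(\mathbf 1_G,\mathbf 1_G)\le e^{-\beta H(x,y)}/Z_\beta$, while $\operatorname{Var}_{\mu_\beta}(\mathbf 1_G)\ge\mu_\beta(x)\mu_\beta(y)$. Since $Z_\beta\le1$, it follows that $\gamma(\beta)\le e^{-\beta m}/(\mu_0(x)\mu_0(y))$.
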